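# Value Function Learning for Port-Hamiltonian Systems with Nonlinear Statics: Sharp Local Bounds on the Size of a Reusable Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning controllers for port-Hamiltonian systems write the value function as the Hamiltonian plus a weighted sum of basis functions. We determine how many such functions are needed, on a small ball around the equilibrium, if one basis has to serve a set of quadratic cost matrices of positive measure. The plant is assumed to be analytic, with $n$ states, independent inputs and a controllable linearization. Its statics are assumed to be nonlinear: its assignable equilibria, or the cost of holding them, differ from those of the linearization.

For every such plant, the number of basis functions needed for accuracy $\varepsilon$ is of exact order $(\log 1/\varepsilon)^n$. Monomials attain this order, and no basis tailored to the plant improves it. For single-input plants satisfying an explicit independence condition, this already holds for diagonal cost matrices. For full cost matrices and under a condition on the quadratic terms of the dynamics, we also obtain an exact count: matching the value functions to order $d$ takes as many basis functions as there are monomials of degree $2$ to $d$.

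## 1 Introduction

A port-Hamiltonian model comes with an energy function, and one may hope that this knowledge makes optimal control cheaper to learn. We consider the problem

$$
\min_u\ \frac12\int_0^\infty \big(x^\top Qx+u^\top S(x)u\big)\,dt
\quad\text{s.t.}\quad \dot x=f(x)+G(x)u,\qquad f=(J-R)\nabla H, \tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, skew-symmetric $J(x)$, $R(x)\succeq0$, $S(x)\succ0$, a positive-definite Hamiltonian $H$ and a cost matrix $Q\succ0$. Its value function is denoted by $V_Q$.

Kölsch, Jané Soneira, Strehle and Hohmann [1] learn the value function in the form

$$
V=H+w^\top\Phi,\qquad w\in\mathbb R^N. \tag{2}
$$

They insert $V$ into the Modified Optimal Control law of [2]. This law contains a scalar multiplier $\Upsilon(x)$ which equals one if $V$ is the value function, and they use the fluctuation of $\Upsilon$ to indicate suboptimality. Their analysis assumes that (2) is exact, on the grounds that $N$ can be taken large. The inexact case is left open.

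How large does $N$ have to be? For a single cost matrix the question is empty, since $\Phi=V_Q-H$ will do. However, the basis is chosen before the value function is known, and it should remain usable when $Q$ is retuned. We therefore fix the plant, let $Q$ vary in an arbitrarily small set of positive measure, and ask for the best basis.

### 1.1 Related Work

Near an equilibrium with controllable linearization, analytic data give an analytic value function [3, 4]. Monomials therefore achieve accuracy $\varepsilon$ with $O((\log1/\varepsilon)^n)$ terms. Galerkin and adaptive dynamic programming methods [5, 6] admit general bases, and examples with an exact finite basis can be produced by designing the problem around a prescribed value function [7]. Structural properties such as decaying sensitivity can make approximation efficient in high dimension [8].

Lower bounds in dynamic programming usually concern the worst member of a class of problems [9] or a specially constructed problem [10]. For max-plus expansions, there are lower bounds that apply to individual value functions [11]. Exact finite-dimensional linear embeddings of the dynamics are characterized in [12].

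The error of the best $N$-dimensional space for a set of functions is its Kolmogorov width. The class of all bounded holomorphic functions of $n$ variables has widths of the form $\exp(-\Theta(N^{1/n}))$, see [13]. This gives no lower bound for a family with finitely many parameters. For such families, holomorphy yields upper bounds [14], while lower bounds are known for wave equations with travelling discontinuities [15] and for linear optimal control problems with moving targets [16]. We know of no earlier matching bounds for the value functions of a given smooth nonlinear plant.

### 1.2 Main Contribution

Let the plant be analytic, with independent inputs and a controllable linearization. We prove the following on small balls around the origin.

1. If the statics are nonlinear, the best basis with $N$ elements has error $\exp(-\Theta(N^{1/n}))$ (Theorem 11). The lower bound holds for arbitrary basis functions and for most cost matrices, not only for the worst one. The constants depend on the plant.
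2. Under the same condition, this rate also governs the fluctuation of $\Upsilon$. A lower bound of the same form holds for the excess cost of uniformly Lipschitz feedbacks that are linear in $N$ fixed features (Corollary 12).
3. For full cost matrices and under a condition on the first nonlinear Taylor term, we bound explicitly the number of functions needed for accuracy of a given order. If that term is quadratic in the dynamics, the bound is exact, and knowing $H$ does not save a single function (Theorem 14).

The lower bound comes from a singularity outside the region of interest. We move $Q$ until a closed-loop pole almost reaches zero. The analytic continuation of $V_Q$ then has a branch singularity along a hypersurface that is nearly a hyperplane, and varying $Q$ shifts and tilts this hypersurface freely. Such a family is hard to approximate. Since good approximations survive analytic continuation, the original family is hard to approximate as well.

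The argument borrows four classical tools: the homoclinic bifurcation at a double zero eigenvalue [17], Darboux's method [18], the near-orthogonality of Gaussian wave packets [19], and propagation of smallness [20, 21].

### 1.3 Paper Organization

Section 2 studies the cost matrices at which a closed-loop pole reaches zero. Section 3 constructs the singularity and proves the main results. Section 4 treats a chain of masses, and Section 5 concludes. Two lemmas on approximation are proved in the Appendix.

### 1.4 Notation

The closed real ball of radius $\rho$ around $0$ is $\mathcal B_\rho$. Transposition never includes complex conjugation. The homogeneous Taylor term of degree $i$ of a function $V$ is $V^{[i]}$. The letters $c,C$ denote positive constants that may change from line to line but never depend on $N$ or $\Phi$. For a bounded function $F$ on a product of sets, let

$$
e_N(F;\mathcal X\times\mathcal Y)=\inf_{a_i,b_i}\ \sup_{(\xi,x)\in\mathcal X\times\mathcal Y}\Big|F(\xi,x)-\sum_{i=1}^Na_i(\xi)b_i(x)\Big|,
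$$

where $a_i,b_i$ are arbitrary complex-valued functions.

## 2 Value Functions of Port-Hamiltonian Systems under Retuning

### 2.1 The Local Value Function

Put $A=Df(0)$, $B=G(0)$, $K=GS^{-1}G^\top$ and $K_0=K(0)$. Note that $f(0)=0$.

**Assumption 1.** The functions $H,f,G,S$ are real analytic near $0$, the pair $(A,B)$ is controllable, and $\operatorname{rank}B=m$.

**Assumption 2.** The cost matrix ranges over a compact set $\mathcal E$ of positive-definite matrices with positive Lebesgue measure in a space $\mathcal D$, where one of the following holds.

- **(S)** $\mathcal D$ consists of all symmetric matrices.
- **(D)** $\mathcal D$ consists of the diagonal matrices, $m=1$, and the $n$ functions $T_i(z)T_i(-z)$ are linearly independent, where $T(z)=(zI-A)^{-1}B$.

The assignable equilibria of the linearization form the $m$-dimensional space $E_0=\{x:Ax\in\operatorname{im}B\}$. With $^+$ denoting the pseudoinverse, let $\bar u=-G^+f$ and $\bar u_0=-B^+Ax$.

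**Definition 3.** The plant has *linear statics* if

$$
f+G\bar u=0\qquad\text{and}\qquad \bar u^\top S\bar u=\bar u_0^\top S(0)\bar u_0
$$

for all $x\in E_0$ near $0$. Otherwise it has *nonlinear statics*.

For $m=1$ and constant $G,S$, nonlinear statics simply means that $f(x)\not\equiv Ax$ on the line $E_0$.

The Hamilton–Jacobi–Bellman equation of (1) is

$$
\mathcal H(x,\nabla V)=x^\top Qx,\qquad \mathcal H(x,p)=p^\top K(x)p-2p^\top f(x). \tag{3}
$$

Its characteristic system is

$$
\dot x=-\tfrac12\partial_p\mathcal H,\qquad \dot p=\tfrac12\partial_x\mathcal H-Qx. \tag{4}
$$

For symmetric $P$, let $A_P=A-K_0P$ and $\operatorname{Ric}(P)=PK_0P-A^\top P-PA$. Then

$$
\operatorname{Ric}(P+Z)=\operatorname{Ric}(P)+ZK_0Z-A_P^\top Z-ZA_P. \tag{5}
$$

For every $C^1$ function $W$, completing the square along a trajectory gives

$$
2\dot W+x^\top Qx+u^\top Su=|u+S^{-1}G^\top\nabla W|_S^2+x^\top Qx-\mathcal H(x,\nabla W), \tag{6}
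$$

where $|u|_S^2=u^\top Su$.

We use the following form of the stable manifold theorem [22, Ch. 13]. Suppose that a line $\operatorname{Re}\lambda=\text{const}\le0$ avoids the spectrum of a holomorphic vector field at an equilibrium. Then the solutions decaying faster than this rate form a local complex manifold, tangent to the spectral subspace on the left of the line. The manifold depends holomorphically on holomorphic parameters, because the successive approximations that construct it converge uniformly.

Let $\mathcal Q$ be the set of $Q$ in the complexification of $\mathcal D$ for which $\operatorname{Ric}(P)=Q$ has a symmetric solution with $A_P$ Hurwitz.

**Proposition 4.** *Let Assumptions 1 and 2 hold.*

*(a) The set $\mathcal Q$ is open and contains $\mathcal E$, and its real points form a connected set. Equation (3) has a solution $V_Q(x)=\frac12x^\top Px+O(|x|^3)$ that is holomorphic in $(Q,x)$ near $\mathcal Q\times\{0\}$. The graph of $\nabla V_Q$ is the local stable manifold of (4).*

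*(b) For every small $\rho$ there are $\rho'\in(0,\rho)$ and $c_0>0$ such that the following holds for $Q\in\mathcal E$ and $x\in\mathcal B_{\rho'}$. The feedback $u_Q=-S^{-1}G^\top\nabla V_Q$ steers $x$ to $0$ within $\mathcal B_\rho$ at cost $V_Q(x)$. No trajectory costs less. A trajectory that leaves $\mathcal B_\rho$ has cost at least $V_Q(x)+c_0$ by that time.*

*Proof.* (a) The graph of $P$ is the stable subspace of (4), so $P$ is unique, and it is real if $Q$ is. By (5), $\operatorname{Ric}$ is locally invertible at $P$, so $\mathcal Q$ is open. Linear-quadratic theory shows that $\mathcal Q$ contains every $Q\succ0$ in $\mathcal D$. Applied to (5), it also shows that adding a positive-definite element of $\mathcal D$ to a real $Q\in\mathcal Q$ gives a point of $\mathcal Q$. Hence a segment in $\mathcal Q$ joins $Q$ to any large multiple of $I$.

The flow of (4) preserves the symplectic form and the function $\mathcal H-x^\top Qx$. Both therefore vanish on the stable manifold. So this manifold is the graph of a gradient that solves (3).

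(b) The first claim follows from local exponential stability, which is uniform on $\mathcal E$, and from (6) with $W=V_Q$. A trajectory of finite cost that stays in $\mathcal B_\rho$ comes arbitrarily close to $0$. By (6), its cost is

$$
V_Q(x)+\tfrac12\int_0^\infty|u-u_Q|_S^2\,dt. \tag{7}
$$

On the shell $\rho/2\le|x|\le\rho$ we have $|\dot x|\le C(x^\top Qx+u^\top Su)$, so crossing it costs at least some $2c_0>0$. Choose $\rho'<\rho/2$ such that $V_Q\le c_0$ on $\mathcal B_{\rho'}$. ∎

Assumptions 1 and 2 remain in force throughout Sections 2 and 3.

### 2.2 Critical Cost Matrices

**Definition 5.** A real symmetric matrix $P$ is *critical* if $\operatorname{Ric}(P)\in\mathcal D$, zero is an algebraically simple eigenvalue of $A_P$, and the other eigenvalues have negative real parts. We then write $v$ and $\eta$ for right and left null vectors of $A_P$ with $\eta^\top v=1$, and put $\kappa=\eta^\top K_0\eta$.

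If $\eta$ is any real left eigenvector of $A_P$, then $\eta^\top K_0\eta>0$ by controllability. Replacing $P$ by $P+s\eta\eta^\top$ leaves $A_P$ unchanged on the invariant hyperplane $\eta^\perp$ and shifts the remaining eigenvalue by $-s\,\eta^\top K_0\eta$.

**Proposition 6.**

*(a) Critical matrices exist. Their right null vectors fill a nonempty open subset of $E_0$. In case (S), the pairs $(v,Pv)$ fill a nonempty open subset of $\{(v,p):Av=K_0p\}$.*

*(b) Let $P^0$ be critical with left null vector $\eta^0$. There are analytic symmetric matrices $P_*(\eta)$ and $\Delta(\eta)$, defined for all $\eta$ near $\eta^0$, with the following properties. The matrix $P_*(\eta)$ is critical with left null vector $\eta$, $P_*(\eta^0)=P^0$, $K_0\Delta=0$, and for all real $s$*

$$
\operatorname{Ric}(P_*+s\eta\eta^\top+s^2\Delta)=\operatorname{Ric}(P_*)+s^2(\kappa\eta\eta^\top-A^\top\Delta-\Delta A)\in\mathcal D. \tag{8}
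$$

*Proof.* The equality in (8) follows from (5) and $K_0\Delta=0$.

*Case (S).* For real $a\ne0$, the symmetric matrix

$$
M(a,e)=\frac{ea^\top+ae^\top}{a^\top a}-\frac{(a^\top e)\,aa^\top}{(a^\top a)^2}
$$

maps $a$ to $e$. Choose $v\neq0$ and $p$ with $(A+I)v=K_0p$, and let $P=M(v,p)$. Then $A_Pv=-v$.

Consider the linear-quadratic problem for $(A_P,B)$ with input cost $S(0)$ and a semidefinite state cost with kernel $\mathbb Rv$. It is detectable. Its stabilizing Riccati solution $Z\succeq0$ satisfies $Zv=0$, because the initial state $v$ has zero cost. Thus $A_{P+Z}$ is Hurwitz and has the real eigenvalue $-1$. Shifting this eigenvalue to zero gives a critical matrix.

If $P^0$ is critical and $(v,p)$ is near $(v^0,P^0v^0)$ with $Av=K_0p$, then $P^0+M(v,p-P^0v)$ is critical with null vector $v$. This proves (a). For (b), take $\Delta=0$ and

$$
P_*(\eta)=P^0+M(K_0\eta,\ A^\top\eta-P^0K_0\eta).
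$$

*Case (D).* Write $K_0=bb^\top$, and let $\operatorname{off}$ denote the off-diagonal part of a symmetric matrix. The linear map

$$
\mathcal L(P)=\big(Pb,\ \operatorname{off}(A^\top P+PA)\big)
$$

acts between spaces of equal dimension. If $\mathcal L(P)=0$, then $PAT(z)=zPT(z)$. Hence the diagonal matrix $D=A^\top P+PA$ satisfies $T(-z)^\top DT(z)=0$, and (D) gives $D=0$. It follows that $PA^ib=0$ for all $i$, so $P=0$. Thus $\mathcal L$ is invertible.

For each gain $k$, the matrix $P(k)=\mathcal L^{-1}(k,\operatorname{off}(kk^\top))$ is therefore the unique one with $Pb=k$ and diagonal $\operatorname{Ric}(P)$. Since $A_{P(k)}=A-bk^\top$ and $E_0$ is a line, pole placement proves (a). For (b), take $P_*(\eta)=P(A^\top\eta/b^\top\eta)$ and $\Delta=\mathcal L^{-1}(0,\operatorname{off}(\kappa\eta\eta^\top))$. ∎

### 2.3 Relationship between Critical Cost Matrices and Statics

At a critical matrix, (3) can be solved up to a function of one variable.

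**Proposition 7.** *Let $P_*$ be critical and $Q_*=\operatorname{Ric}(P_*)$. There are holomorphic germs $\psi(\theta)=O(\theta^3)$ and $V_*=\frac12x^\top P_*x+O(|x|^3)$ with*

$$
\mathcal H(x,\nabla V_*)=x^\top Q_*x+\psi(\eta^\top x). \tag{9}
$$

*There are also local coordinates $\theta=\eta^\top x+O(|x|^2)$ and $z=Lx+O(|x|^2)\in\mathbb C^{n-1}$, with $Lv=0$, in which the vector field $F_*=f-K\nabla V_*$ reads*

$$
\dot\theta=0,\qquad \dot z=\Lambda(\theta,z)z,\qquad \Lambda(0,0)\text{ Hurwitz}.
$$

*These objects depend holomorphically on the parameters of any analytic family $(P_*,\eta)$.*

*Proof.* Let $\mathcal H_*=\mathcal H-x^\top Q_*x$. Consider the equations

$$
\partial_p\mathcal H_*=0,\qquad \partial_x\mathcal H_*=\lambda\eta,\qquad \eta^\top x=\theta \tag{10}
$$

for $(x,p,\lambda)$. With $q=p-P_*x$, their linearization is

$$
K_0q=A_{P_*}x,\qquad -2A_{P_*}^\top q=\lambda\eta,\qquad \eta^\top x=\theta.
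$$

Multiplying the second equation by $v^\top$ gives $\lambda=0$, so $q$ is a multiple of $\eta$. Multiplying the first by $\eta^\top$ then gives $q=0$. Hence $x=\theta v$.

By the implicit function theorem, (10) defines a curve $\gamma(\theta)=(x(\theta),p(\theta))$ with $\gamma'(0)=(v,P_*v)$ and $\lambda=O(\theta^2)$. Set $\psi=\mathcal H_*\circ\gamma$, so that $\psi'=\lambda$.

The function $\mathcal H_*-\psi(\eta^\top x)$ vanishes on $\gamma$ together with its gradient. Thus $\gamma$ consists of equilibria of its characteristic system. Each has a stable manifold of dimension $n-1$, associated with the eigenvalues near the nonzero eigenvalues of $A_{P_*}$. Their union is an $n$-dimensional complex manifold tangent to the graph of $P_*$.

On this manifold the flow converges, together with its derivatives, to a projection onto the curve $\gamma$. The symplectic form and $\mathcal H_*-\psi(\eta^\top x)$ therefore vanish on it. So it is the graph of some $\nabla V_*$ satisfying (9). Let $\theta$ label the stable manifolds, and let $z$ be coordinates on them that vanish on $\gamma$. ∎

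**Proposition 8.** *If the plant has nonlinear statics, then $\psi\not\equiv0$ for some critical matrix.*

*Proof.* At a critical $P$, the derivative of $\operatorname{Ric}$ is $Z\mapsto-A_P^\top Z-ZA_P$. Its kernel is $\mathbb R\eta\eta^\top$ and its image is $\{D:v^\top Dv=0\}$. The kernel is transversal to the hypersurface $\det A_P=0$, and the image is transversal to $\mathcal D$ because $I\in\mathcal D$. Hence the critical matrices form an analytic manifold, along which the velocity $\dot Q$ of $Q=\operatorname{Ric}(P)$ can be any element of $\mathcal D$ with $v^\top\dot Qv=0$.

Suppose that $\psi\equiv0$ for all critical matrices. Then $\gamma(\theta)$ is a stationary point of $\mathcal H-x^\top Qx$ with value zero. Differentiating this value along the manifold of critical matrices gives $x(\theta)^\top\dot Q\,x(\theta)=0$.

Taking $\dot Q$ diagonal shows that the vector $(x_i(\theta)^2)_i$ is proportional to $(v_i^2)_i$. Since $x(\theta)=\theta v+O(\theta^2)$ and $\eta^\top x(\theta)=\theta$, it follows that $x(\theta)=\theta v$.

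The equation $\partial_p\mathcal H=0$ reads $f=Kp$. Thus $\theta v$ is an equilibrium under the input $\bar u=-S^{-1}G^\top p$. The cost of holding it is

$$
\bar u^\top S\bar u=p^\top Kp=-\mathcal H=-\theta^2v^\top Qv.
$$

This is quadratic in $\theta$, so it equals its leading term $\bar u_0^\top S(0)\bar u_0$. The two identities of Definition 3 therefore hold along an open set of directions in $E_0$, by Proposition 6(a). By analyticity they hold on $E_0$ near $0$, so the statics are linear. ∎

## 3 From Critical Cost Matrices to the Size of the Basis

### 3.1 A Moving Singularity of the Value Function

**Definition 9.** A function $F(\eta,x)$ has a *moving fold* at a point of $\mathbb C^n\times\mathbb C^n$ if, near this point,

$$
F=\alpha_0+\alpha_1\phi^\nu,\qquad \nu\in\{\tfrac12,\tfrac32\},
$$

with holomorphic $\alpha_0,\alpha_1,\phi$, and if at the point itself

$$
\phi=0,\qquad\alpha_1\ne0,\qquad
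\det\begin{pmatrix}\phi&\phi_x^\top\\ \phi_\eta&\phi_{\eta x}\end{pmatrix}\ne0. \tag{11}
$$

The model case is the family of hyperplanes $\phi=1-\eta^\top x$.

**Proposition 10.** *Let the plant have nonlinear statics. There are a holomorphic map $\eta\mapsto Q(\eta)\in\mathcal Q$ near some $\eta^0\in\mathbb R^n$, with $Q(\eta^0)$ real, and a path in $\mathbb C^n$ from $0$ to a point $x^1$ such that:*

- *the function $V_{Q(\eta)}(x)$ continues holomorphically in $(\eta,x)$ along the path at $\eta=\eta^0$, up to but excluding $x^1$;*
- *this continuation, and that of some component of $u_{Q(\eta)}(x)$, have moving folds at $(\eta^0,x^1)$.*

*Proof.* **Step 1: Scaling.** Take the family of Proposition 6(b) through a critical matrix with $\psi\not\equiv0$. Let $j\ge3$ be the least vanishing order of $\psi$ in this family. Write $\psi=h(\eta)\theta^j+O(\theta^{j+1})$, and choose a real $\eta^0$ with $h(\eta^0)\ne0$. Put

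$$
\varsigma=\operatorname{sign}h(\eta^0),\qquad \beta(\eta)=\sqrt{\varsigma h/\kappa}.
$$

For small $s>0$, choose $\delta\in\mathbb C$ with $\delta^{j-2}=\varsigma s^2$. Let $Q(\eta)$ be the matrix (8) with $s\beta$ in place of $s$. The zero eigenvalue has moved to $-s\beta\kappa$, so $Q(\eta)\in\mathcal Q$ for $\eta$ near $\eta^0$.

Make the canonical substitution $p=\nabla V_*+s^2\beta^2\Delta x+q$, and let $y=\eta^\top x$. By (9) and $\Delta F_*=\Delta Ax+O(|x|^2)$,

$$
\mathcal H-x^\top Qx=q^\top Kq-2q^\top F_*+\psi(y)-s^2\beta^2\kappa y^2+O\big(s^2|x|^3+s^2|x||q|+s^4|x|^2\big).
$$

Pass to the coordinates $(\theta,z)$ with conjugate momenta $(q_\theta,q_z)$, and set

$$
\theta=\delta Y,\qquad z=\delta Z,\qquad q_\theta=s\beta\delta\,a,\qquad q_z=s^2\beta\delta\,b.
$$

After division by $-2s^2\beta^2\kappa\delta^2$, the function $\mathcal H-x^\top Qx$ becomes

$$
-\tfrac12a^2+\tfrac12(Y^2-Y^j)+b^\top\Lambda_0Z+E_s,\qquad \Lambda_0=\Lambda(0,0)/(\beta\kappa).
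$$

The remainder $E_s(Y,Z,a,b;\eta)$ is holomorphic and vanishes to second order at the origin. As $s\to0$, it tends to zero uniformly on bounded sets, for $\eta$ in a fixed neighborhood of $\eta^0$. We choose this neighborhood so that $\Lambda_0$ is uniformly Hurwitz.

With time rescaled by the factor $s\beta\kappa$, system (4) reads

$$
\begin{aligned}
\dot Y&=-a+\partial_aE_s, &\dot a&=-Y+\tfrac j2Y^{j-1}-\partial_YE_s,\\
s\dot Z&=\Lambda_0Z+\partial_bE_s, & s\dot b&=-\Lambda_0^\top b-\partial_ZE_s .
\end{aligned}\tag{12}
$$

**Step 2: The stable manifold.** For $E_s=0$, the stable curve of the first line of (12) contains the arc

$$
a=Y\sqrt{1-Y^{j-2}},\qquad 0\le Y\le1,
$$

which is half of a homoclinic loop. On this arc $da/dY\le1$, and near its end $Y=1-a^2/(j-2)+O(a^4)$. Hence $\zeta=Y-a/2\in[0,1]$ is an analytic coordinate on the whole arc. The resulting function $\bar Y(\zeta)$ has a single stationary point near $[0,1]$. It lies at $\zeta=1$, is nondegenerate, and has value $1$.

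We seek solutions of (12) that tend to zero as $t\to\infty$ and satisfy $Y(0)-a(0)/2=\zeta$ and $Z(0)=Z_0$. With $\widetilde Z=Z-e^{t\Lambda_0/s}Z_0$, the second line of (12) is equivalent to

$$
\widetilde Z(t)=\frac1s\int_0^te^{(t-\tau)\Lambda_0/s}\,\partial_bE_s\,d\tau,\qquad
b(t)=\frac1s\int_t^\infty e^{(\tau-t)\Lambda_0^\top/s}\,\partial_ZE_s\,d\tau .
$$

Let $C_0$ be the space of continuous functions on $[0,\infty)$ that tend to zero, with the supremum norm. Both integral operators are bounded on $C_0$, uniformly in $s$. Take the unknowns with $Y,\dot Y,a,\dot a,\widetilde Z,b\in C_0$. The problem then has the form

$$
\Big(\dot Y+a,\ \ \dot a+Y-\tfrac j2Y^{j-1},\ \ \widetilde Z,\ \ b,\ \ Y(0)-\tfrac12a(0)-\zeta\Big)=\mathcal R_s. \tag{13}
$$

Here $\mathcal R_s$ is holomorphic in the unknowns and in $(Z_0,\eta)$. It tends to zero uniformly on bounded sets, and by Cauchy's estimates so does its derivative.

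For $\mathcal R_s=0$ and $\zeta\in[0,1]$, the trajectory starting on the arc solves (13). Its planar variational equation converges to a saddle and hence has an exponential dichotomy on $[0,\infty)$ [23]. The corresponding differential operator is therefore onto and has a one-dimensional kernel. The initial values of this kernel are tangent to the arc. Since $\zeta$ is a coordinate on the arc, the derivative of the left-hand side of (13) is invertible.

The implicit function theorem now applies uniformly along the compact interval $[0,1]$. For small $s$, it gives solutions whose initial values $Y_s,a_s,b_s$ are holomorphic in $(\zeta,Z_0,\eta)$ on a fixed convex neighborhood of $[0,1]\times\{0\}\times\{\eta^0\}$. Moreover, $Y_s\to\bar Y(\zeta)$ uniformly there.

For real $\eta$ and small $(\zeta,Z_0)$, these initial values fill the local stable manifold of (4), which is the graph of $\nabla V_Q$. By the identity theorem, the form $p^\top dx$ is closed in $(\zeta,Z_0)$ throughout the neighborhood. Its primitive extends $V_Q$ to a holomorphic function of $(\zeta,Z_0,\eta)$.

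**Step 3: The fold.** Write $Z$ for $Z_0$. After shrinking the neighborhood, $Y_s$ has exactly one stationary point $\zeta_s(Z,\eta)$ with respect to $\zeta$, and it is nondegenerate. Its value $Y^c_s(Z,\eta)$ tends uniformly to $1$.

Let the path be the image in $x$-space of the segment from $\zeta=0$ to $\zeta_s(0,\eta^0)$, with $Z=0$. Before the endpoint, the map $(\zeta,Z,\eta)\mapsto(x,\eta)$ is locally biholomorphic. This gives the asserted continuation.

At the endpoint, the holomorphic Morse lemma gives local coordinates $(\sigma,Z,\eta)$ with

$$
\phi:=Y^c_s-Y=\sigma^2.
$$

Separating even and odd powers of $\sigma$ yields $V_Q=\alpha_0+\tilde\alpha\,\phi^{1/2}$, with coefficients holomorphic in $(\eta,x)$. Up to a holomorphic function, $\partial_YV_Q$ equals $s\beta\delta^2a$. Now $a=2(Y-\zeta)$ is bounded and has a nonzero $\sigma$-derivative at $\sigma=0$. Therefore $\tilde\alpha=\alpha_1\phi$ with $\alpha_1\ne0$, and $V_Q=\alpha_0+\alpha_1\phi^{3/2}$.

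In the variable $X=x/\delta$, the endpoint tends to $v(\eta^0)$ as $s\to0$. On a fixed neighborhood of $(\eta^0,v(\eta^0))$, the function $\phi$ tends uniformly to $1-\eta^\top X$. For this limit, the determinant in (11) equals $\pm1$, and $B^\top\phi_X=-B^\top\eta\ne0$.

Fix $s$ so small that the determinant and $G^\top\phi_X$ are nonzero at the endpoint. Then $V_Q$ has a moving fold with $\nu=3/2$. Differentiation shows that some component of $u_Q$ has one with $\nu=1/2$. ∎

### 3.2 Accuracy on a Fixed Ball

We can now prove the main result.

**Theorem 11.** *Let Assumptions 1 and 2 hold and let the plant have nonlinear statics. For every sufficiently small $\rho>0$ and every $\mu>0$, there are $c,C>0$ such that the following holds for all $N\ge1$.*

*(a) Let $\Phi:\mathcal B_\rho\to\mathbb R^N$ be arbitrary. For all $Q\in\mathcal E$ outside a set of measure less than $\mu$,*

$$
\inf_{w\in\mathbb R^N}\ \sup_{\mathcal B_\rho}|V_Q-H-w^\top\Phi|\ \ge\ e^{-CN^{1/n}},
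\qquad
\inf_{W\in\mathbb R^{m\times N}}\ \sup_{\mathcal B_\rho}|u_Q-W\Phi|\ \ge\ e^{-CN^{1/n}}.
$$

*(b) If $\Phi$ consists of the $N$ monomials of lowest degree, both errors are at most $Ce^{-cN^{1/n}}$ for all $Q\in\mathcal E$.*

*In particular, the least $N$ that achieves accuracy $\varepsilon$ for all $Q\in\mathcal E$ is $\Theta\big((\log1/\varepsilon)^n\big)$ as $\varepsilon\to0$.*

*Proof.* (b) For small $\rho$, the functions $V_Q-H$ and $u_Q$ are holomorphic and uniformly bounded on the complex ball of radius $3\rho$. Truncation at degree $d$ leaves an error $O(2^{-d})$ on $\mathcal B_\rho$ and uses $\binom{n+d}{n}$ monomials.

(a) Let $\mathcal X$ be the closed set of $Q\in\mathcal E$ for which the first error is at most $\varepsilon$. Suppose that its measure is at least $\mu/2$. Regarding $V$ as a function of $(Q,x)$, we have

$$
e_{N+1}(V;\mathcal X\times\mathcal B_\rho)\le\varepsilon.
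$$

We first transport this estimate in $Q$. Take $Q(\eta)$ from Proposition 10. By Proposition 4(a), some connected open set $\Omega$ with compact closure in $\mathcal Q$ contains both $\mathcal E$ and $Q(\eta^0)$. For some $\rho_1\le\rho$, the function $V$ is holomorphic and bounded on $\Omega\times\{|x|<2\rho_1\}$. Lemma 15 gives

$$
e_{N+1}\big(V_{Q(\eta)}(x);\ \mathcal U\times\mathcal B_{\rho_1}\big)\le C\varepsilon^{c}
$$

for a small complex ball $\mathcal U$ around $\eta^0$.

We next transport it in $x$. Choose a point $x^2$ on the path of Proposition 10, shortly before $x^1$. Cover the path up to $x^2$ by a finite chain of small overlapping complex balls. Shrink $\mathcal U$ so that the continuation is holomorphic and bounded on the product of $\mathcal U$ with each of them. Apply Lemma 15 in the variable $x$, once for each ball. For a ball $\mathcal Y$ around $x^2$, this yields

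$$
e_{N+1}\big(V_{Q(\eta)}(x);\ \mathcal U\times\mathcal Y\big)\le C\varepsilon^{c}.
$$

By Lemma 16, the left-hand side is at least $e^{-CN^{1/n}}$. Hence $\varepsilon\ge e^{-CN^{1/n}}$ with a larger constant. For any smaller $\varepsilon$, the set $\mathcal X$ must have measure less than $\mu/2$.

The same argument applies to the component of $u_Q$ that has a moving fold. The two exceptional sets together have measure less than $\mu$. ∎

The multiplier of [1, 2] is the positive solution $\Upsilon(x)$ of

$$
\mathcal H(x,\Upsilon\nabla V)=x^\top Qx,\qquad x\neq 0.
$$

It exists wherever $V$ satisfies the control-Lyapunov condition.

**Corollary 12.** *Under the hypotheses of Theorem 11, the following holds for every $\Phi:\mathcal B_\rho\to\mathbb R^N$ and all $Q\in\mathcal E$ outside a set of measure less than $\mu$.*

*(a) Whenever $V=H+w^\top\Phi$ is a $C^1$ control-Lyapunov function on $\mathcal B_\rho$, its multiplier on $\mathcal B_\rho\setminus\{0\}$ satisfies*

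$$
\frac{\sup\Upsilon}{\inf\Upsilon}\ge1+e^{-CN^{1/n}}.
$$

*For large $N$, monomials achieve $|\Upsilon-1|\le Ce^{-cN^{1/n}}$ for every $Q\in\mathcal E$.*

*(b) Every feedback $k=W\Phi$ with $k(0)=0$ and Lipschitz constant at most $L$, where $L\ge1$, exceeds the optimal cost by at least $L^{-2}e^{-CN^{1/n}}$ from some initial state in $\mathcal B_\rho$.*

*Proof.* Let $\rho'$ be as in Proposition 4(b).

(a) We may assume that $\Upsilon_-=\inf\Upsilon>0$ and $\Upsilon_+=\sup\Upsilon<\infty$. The function $t\mapsto\mathcal H(x,t\nabla V)$ is convex and vanishes at $t=0$. Therefore

$$
\mathcal H(x,\Upsilon_-\nabla V)\le x^\top Qx\le\mathcal H(x,\Upsilon_+\nabla V).
$$

Integrating (6) for $\Upsilon_-V$ along the optimal trajectory gives $\Upsilon_-V\le V_Q$ on $\mathcal B_{\rho'}$. Now integrate (6) for $\Upsilon_+V$ along a trajectory of $u=-\Upsilon_+S^{-1}G^\top\nabla V$. Since $V\ge0$, the cost accumulated before leaving $\mathcal B_\rho$ is at most $\Upsilon_+V(x)$. Proposition 4(b) then gives $V_Q\le\Upsilon_+V$ on $\mathcal B_{\rho'}$. Consequently,

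$$
|V_Q-\Upsilon_-V|\le(\Upsilon_+/\Upsilon_--1)\,V_Q\quad\text{on }\mathcal B_{\rho'}.
$$

The lower bound follows from Theorem 11 with radius $\rho'$ and basis $(H,\Phi)$.

If $V-H$ is the Taylor polynomial of degree $d$ of $V_Q-H$, then $|\nabla V-\nabla V_Q|\le C2^{-d}|x|$. Hence $\mathcal H(x,\nabla V)=(1+e)\,x^\top Qx$ with $|e|\le C2^{-d}$. By the same convexity, $\Upsilon$ lies between $1$ and $1/(1+e)$.

(b) By Theorem 11, there is an $x\in\mathcal B_{\rho'}$ at which $e:=|k(x)-u_Q(x)|\ge\exp(-CN^{1/n})$. If the trajectory from $x$ leaves $\mathcal B_\rho$, the excess cost is at least $c_0$. Otherwise $|k-u_Q|$ changes along it at a rate of at most $CL^2$. By (7), the excess cost is then at least $c\,e^3/L^2$. ∎

**Remark 13.** Part (a) limits what the multiplier can certify. It does not bound the cost of the Modified Optimal Control law, which depends nonlinearly on $w$.

The $n$ tuning parameters of case (D) are the fewest for which the exponent $1/n$ can occur. If $Q$ ranges over a compact part of an affine space of dimension $k<n$, expanding in these parameters gives error $Ce^{-cN^{1/k}}$.

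### 3.3 Accuracy of a Given Order

The constants in Theorem 11 are not explicit. If accuracy is measured by the order of contact at the origin, the scaling used in Proposition 10 gives explicit numbers.

**Theorem 14.** *Let Assumption 1 and case (S) hold. Let $j\ge3$ be the least degree above two with $\mathcal H^{[j]}\not\equiv0$. Suppose that $\mathcal H^{[j]}(v,p)\ne0$ for some $(v,p)$ with $Av=K_0p$. Let $d\ge2$, and suppose that for every $Q$ in a set of positive measure there is a $w\in\mathbb R^N$ with*

$$
H+w^\top\Phi=V_Q+o(|x|^d).
$$

*Then*

$$
N\ \ge\sum_{\substack{2\le i\le d\\ (j-2)\mid(i-2)}}\binom{n+i-1}{i}. \tag{14}
$$

*For $j=3$, the right-hand side is $\binom{n+d}{n}-n-1$, and monomials attain it. If $j=4$, $f$ is odd, and $H$ and $K$ are even, the even monomials attain it.*

*Proof.* Let $\mathcal T_i$ be the space spanned by differences of the Taylor polynomials of degree $i$ of these value functions. Subtracting two approximations removes $H$, so $N\ge\dim\mathcal T_d$.

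Write $V_Q=\frac12x^\top Px+U$. Equation (3) becomes

$$
2(A_Px)^\top\nabla U=\nabla U^\top K_0\nabla U+(\mathcal H-\mathcal H^{[2]})(x,Px+\nabla U). \tag{15}
$$

Solving degree by degree shows that the Taylor coefficients of $U$ are rational in $P$. The matrices $P$ under consideration do not form a null set, because $\operatorname{Ric}$ maps null sets to null sets. Any affine relation among their Taylor coefficients therefore holds for all $P$ with $A_P$ Hurwitz. So $\mathcal T_i$ is unchanged if all such $P$ are admitted. In particular, $\mathcal T_2$ contains every quadratic form.

By Proposition 6, there is an open set of $\eta$ with critical matrices $P_*(\eta)$ and $h:=\mathcal H^{[j]}(v,P_*v)\ne0$. For $s>0$, put

$$
P=P_*+s\eta\eta^\top,\qquad \delta=s^{2/(j-2)},\qquad U_s(X)=\frac{U(\delta X)}{s\delta^2},\qquad y=\eta^\top X.
$$

Then (15) reads

$$
\tfrac2s(A_PX)^\top\nabla U_s=\nabla U_s^\top K_0\nabla U_s+\delta^{-j}(\mathcal H-\mathcal H^{[2]})(\delta X,\ \delta PX+s\delta\nabla U_s).
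$$

On forms of degree $i$, the inverse of the operator on the left is

$$
g\mapsto-\frac12\int_0^\infty g(e^{tA_P/s}X)\,dt.
$$

As $s\to0$, this converges to $g\mapsto-g(v)y^i/(2i\kappa)$.

By induction on the degree, the Taylor series of $U_s$ converges coefficientwise to a series $\varphi(y)=\sum_{i\ge j}c_iy^i$. It satisfies $-2\kappa y\varphi'=\kappa\varphi'^2+hy^j$, so

$$
\varphi'(y)=y\Big(\sqrt{1-hy^{j-2}/\kappa}-1\Big).
$$

Hence $c_i\ne0$ whenever $i\ge j$ and $(j-2)\mid(i-2)$.

Fix such an $i$. For every $l\ge3$ we have $U^{[l]}=s\delta^{2-l}U_s^{[l]}$. Take the Taylor polynomial of degree $i$ of $V_Q$, subtract that of one fixed value function, and multiply by $\delta^{i-2}/s$. The result lies in $\mathcal T_i$ and converges to $c_i(\eta^\top x)^i$.

As $\eta$ ranges over an open set, these powers span all forms of degree $i$. Therefore

$$
\dim\mathcal T_i=\dim\mathcal T_{i-1}+\binom{n+i-1}{i}.
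$$

Summation gives (14). The two cases of equality follow by expanding $V_Q-H$, which is even in the second case. ∎

## 4 Example

Consider a chain of $n/2$ unit masses, attached to a wall at one end and driven by a force at the other. The odd states are spring elongations and the even states are momenta. Let

$$
H=U(x_1)+\tfrac12\sum_{i=2}^nx_i^2,\qquad U(x_1)=\tfrac12x_1^2+O(x_1^3),
$$

with $U$ analytic and positive definite. The only nonzero entries of $J$ are $J_{i,i+1}=-J_{i+1,i}=1$. Further, $R=\operatorname{diag}(0,r,\dots,0,r)$ with $r\ge0$, $G=e_n$ and $S=1$. Thus

$$
f(x)=Ax-\big(U'(x_1)-x_1\big)e_2.
$$

The matrix $A$ is tridiagonal with ones above the diagonal. Hence $(A,B)$ is controllable, and over their common denominator the $T_i$ have numerators of degrees $0,\dots,n-1$. The independence condition in (D) follows. The space $E_0$ is spanned by $v=(1,0,\dots,1,0)^\top$, and $Av=-e_n$.

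### 4.1 Linear Example

If $U=\frac12x_1^2$, all value functions are quadratic. The $n(n+1)/2$ quadratic monomials form an exact basis for every $Q$.

### 4.2 Nonlinear Example

For any other $U$, we have $f(\theta v)\not\equiv\theta Av$, so the statics are nonlinear. By Theorem 11, accuracy $\varepsilon$ requires $\Theta((\log1/\varepsilon)^n)$ basis functions. The full state dimension appears in the exponent although the nonlinearity involves one coordinate, and this remains so when only diagonal cost matrices are used.

Let $j\ge3$ be the least index with $U^{(j)}(0)\ne0$. Then $\mathcal H^{[j]}$ is a nonzero multiple of $p_2x_1^{j-1}$. The condition $Av=K_0p$ only prescribes $p_n=-1$, so Theorem 14 applies. For ten masses and full cost matrices, the minimal numbers of basis functions are as follows.

| Force $U'(x_1)$ of the first spring | Order $d=2$ | Order $d=4$ | Order $d=6$ |
|---|---|---|---|
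| $x_1$ | 210 | 210 | 210 |
| $x_1+x_1^3$ | 210 | 9,065 | 186,165 |
| $x_1+x_1^2+x_1^3$ | 210 | 10,605 | 230,209 |

## 5 Conclusion

We have determined the order of the smallest basis that locally represents, to a given accuracy, the value functions of one plant over a set of quadratic cost matrices of positive measure. For analytic plants with independent inputs, a controllable linearization and nonlinear statics, it is $(\log1/\varepsilon)^n$. For these plants, the mismatch left open in [1] is unavoidable, and the best achievable fluctuation of the multiplier is $\exp(-\Theta(N^{1/n}))$. The proofs do not use the port-Hamiltonian form of the drift and apply equally to other input-affine systems. The Hamiltonian remains useful as a stabilizing initial guess, but it does not lower this order.

The bounds concern approximations that are linear in the learned weights. They do not cover features that are retrained with $Q$. We have also left open plants whose nonlinearity is invisible in the statics, such as linear springs with nonlinear friction, and the dependence of the constants in Theorem 11 on the plant.

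## Appendix

### A.1 Lemma 15

Let $\Omega\subset\mathbb C^k$ be open and connected, let $\mathcal K\subset\Omega$ be compact, and let $\mu>0$. We use the following known estimate. There are $C,\vartheta>0$ such that

$$
\sup_{\mathcal K}|g|\le C\big(\sup_{\mathcal X}|g|\big)^\vartheta \tag{16}
$$

for every holomorphic $g$ with $|g|\le1$ on $\Omega$ and every measurable $\mathcal X\subset\mathcal K\cap\mathbb R^k$ of measure at least $\mu$. The passage from $\mathcal X$ to a real ball is Vessella's theorem [20], see also [21]. The passage from a real ball to $\mathcal K$ is the classical two-constants theorem. After a translation, (16) also applies when $\mathcal X$ is a fixed complex ball.

**Lemma 15.** *Let $\mathcal Y$ be any set. Let $F$ be holomorphic in its first argument with $|F|\le1$ on $\Omega\times\mathcal Y$. With the sets and constants of (16), for all $N$,*

$$
e_N(F;\mathcal K\times\mathcal Y)\le C\,e_N(F;\mathcal X\times\mathcal Y)^\vartheta .
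$$

*Proof.* Let $\varepsilon>e_N(F;\mathcal X\times\mathcal Y)$. There is a subspace $\mathcal V\subset\ell^\infty(\mathcal Y)$ of dimension at most $N$ whose distance from $F(\xi,\cdot)$ is at most $\varepsilon$ for all $\xi\in\mathcal X$. By Cauchy's estimates, the map $\xi\mapsto F(\xi,\cdot)$ is holomorphic with values in $\ell^\infty(\mathcal Y)$.

Apply (16) to $g(\xi)=\ell(F(\xi,\cdot))$, where $\ell$ is any functional of norm at most one that vanishes on $\mathcal V$. By the Hahn–Banach theorem, $\operatorname{dist}(F(\xi,\cdot),\mathcal V)\le C\varepsilon^\vartheta$ for all $\xi\in\mathcal K$. ∎

The definition of $e_N$ is symmetric in the two arguments, so the lemma applies to either of them.

### A.2 Lemma 16

**Lemma 16.** *Let $F$ have a moving fold at $(\eta^0,x^1)$. Let $x^2$ be sufficiently close to $x^1$, with $\phi(\eta^0,x^2)\ne0$. For either branch of $F$ and all sufficiently small complex balls $\mathcal U$ around $\eta^0$ and $\mathcal Y$ around $x^2$, there is a $C$ such that*

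$$
e_N(F;\mathcal U\times\mathcal Y)\ge e^{-CN^{1/n}}\qquad\text{for all }N\ge1.
$$

*Proof.* By (11), $\phi_x\ne0$, say $\partial\phi/\partial x_1\ne0$. On $\{\phi=0\}$, multiplying $\phi$ by a nonvanishing function $g$ multiplies the determinant in (11) by $g^{n+1}$. We may therefore assume that

$$
\phi=\tau(\eta,x_2,\dots,x_n)-x_1.
$$

**Step 1: High derivatives.** Let $F_d=\partial_{x_1}^dF/d!$. Apply Cauchy's formula to $\omega\mapsto F(\eta,x+\omega\phi e_1)$, and deform the contour to the circle $|\omega|=2$ together with both sides of the slit $[1,2]$. This is possible when $x^2$ is close to $x^1$, and it gives

$$
\phi^dF_d=\pm\frac{\phi^\nu}{\pi}\int_1^2\alpha_1(\eta,x+\omega\phi e_1)\,(\omega-1)^\nu\omega^{-d-1}\,d\omega+O(2^{-d}).
$$

The integral is asymptotic to $\Gamma(\nu+1)\,d^{-\nu-1}\alpha_1(\eta,x+\phi e_1)$, uniformly near $(\eta^0,x^2)$. With $\Psi=-\log\phi$, we obtain for large $d$

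$$
c\le d^{\nu+1}\,|F_d|\,e^{-d\operatorname{Re}\Psi}\le C. \tag{17}
$$

The determinant of $\Psi_{\eta x}$ equals $(-1)^n\phi^{-n-1}$ times the determinant in (11), so it is nonzero.

**Step 2: A diagonally dominant matrix.** Move $(\eta^0,x^2)$ to the origin. After a linear change of $\eta$,

$$
\widetilde\Psi(\eta,x):=\Psi(\eta,x)-\Psi(\eta,0)-\Psi(0,x)+\Psi(0,0)=\eta^\top x+O\big((|\eta|+|x|)^3\big).
$$

Near the origin, $\chi=\operatorname{Re}\widetilde\Psi-\frac12|x|^2$ is strongly concave in $x\in\mathbb C^n\cong\mathbb R^{2n}$. Its maximizer is $\hat x(\eta)=\bar\eta+O(|\eta|^2)$, which is a real local diffeomorphism, and

$$
\chi(\eta,x)\le\chi(\eta,\hat x(\eta))-\tfrac14|x-\hat x(\eta)|^2 .
$$

Let $x^{(1)},\dots,x^{(N_d)}$ be the points of the lattice $(M/\sqrt d)\,\mathbb Z^{2n}$ in a small fixed ball. For fixed $M$, their number $N_d$ is of order $d^n$. Define $\eta^{(i)}$ by $\hat x(\eta^{(i)})=x^{(i)}$, and set

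$$
m_{ik}=d^{\nu+1}F_d(\eta^{(i)},x^{(k)})\,e^{-d(r_i+t_k)},
$$

where

$$
r_i=\operatorname{Re}\big(\Psi(\eta^{(i)},0)-\Psi(0,0)\big)+\chi(\eta^{(i)},x^{(i)}),\qquad
t_k=\operatorname{Re}\Psi(0,x^{(k)})+\tfrac12|x^{(k)}|^2 .
$$

The numbers $r_i$ and $t_k$ are bounded independently of $d$. By (17),

$$
|m_{ii}|\ge c_1>0,\qquad |m_{ik}|\le C\exp\big(-\tfrac d4|x^{(i)}-x^{(k)}|^2\big).
$$

The moduli of the off-diagonal entries in each row thus sum to at most $C\sum_{l\in\mathbb Z^{2n}\setminus\{0\}}e^{-M^2|l|^2/4}$. Fix $M$ so that this is at most $c_1/2$. Every matrix whose entries differ from $m_{ik}$ by less than $c_1/(2N_d)$ is then strictly diagonally dominant and has rank $N_d$.

**Step 3: Comparison of ranks.** Let $\varepsilon>e_N(F;\mathcal U\times\mathcal Y)$. By Cauchy's estimate, the functional $g\mapsto\partial_{x_1}^dg(x^{(k)})/d!$ has norm at most $C^d$ on the bounded holomorphic functions on $\mathcal Y$. Extend it to $\ell^\infty(\mathcal Y)$ with the same norm.

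Applying these functionals to an $N$-term approximation of $F$, and scaling rows and columns as above, yields a matrix of rank at most $N$ whose entries differ from $m_{ik}$ by at most $e^{Cd}\varepsilon$. Choose $d$ to be a sufficiently large fixed multiple of $\lceil N^{1/n}\rceil$, so that (17) holds and $N_d>N$. Step 2 then forces $e^{Cd}\varepsilon\ge c_1/(2N_d)$, which proves the claim. ∎
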